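# Uniquely Solvable Reverse Convex Programs: Nonconvex Chebyshev Sets in All Infinite-Dimensional Reflexive Strictly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $(\mathrm P_w)$: minimize $|x-w|$, subject to $g(x)\ge 0$, where $g$ is a continuous convex function on a real Banach space $X$. If $X$ is infinite-dimensional, reflexive and strictly convex, we construct $g$ so that the feasible set is nonconvex and yet $\mathrm P_w$ has exactly one solution for every $w$. Consequently, the Chebyshev sets of a real Banach space coincide with its nonempty closed convex sets if and only if the space is finite-dimensional, strictly convex and smooth. When the space in our construction is also separable, the excluded set $\{g<0\}$ can be taken bounded and arbitrarily close to the unit ball, with the solution continuous in $w$ outside a compact set. Nonconvex Chebyshev sets were recently found in Hilbert spaces. Our method works on the dual ball, where a convex function is alternately flattened along chords and raised near one end of each chord.

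**Key Words.** Reverse convex constraints, Chebyshev sets, Klee caverns, best approximation, reflexive Banach spaces.

## 1. Introduction

Let $X$ be a real Banach space with norm $|\cdot|$, and let $g:X\to R$ be continuous and convex. Our subject is the following family of problems, indexed by $w\in X$:

$$(\mathrm P_w)\qquad \text{minimize } |x-w|,\qquad \text{s.t. } g(x)\ge 0 .$$

The feasible set is the cavern $X\setminus G$, where $G=\{x:g(x)<0\}$.

Distance problems of this kind are the first example in Tuy's study of convex programs with an additional reverse convex constraint (Ref. 1). That paper also points to their role in approximation theory, treated by Singer (Ref. 2). In $R^n$, if $G$ is nonempty and bounded, some problem $\mathrm P_w$ must have several solutions. Otherwise the solution map would be a continuous retraction of $\bar G$ onto its boundary, contrary to Brouwer's theorem.

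Whether nonconvexity always shows itself through a failure of existence or uniqueness is an old question. A subset of $X$ is a *Chebyshev set* if every point of $X$ has exactly one nearest point in it. By James's theorem (Ref. 3), all nonempty closed convex sets are Chebyshev precisely when $X$ is reflexive and strictly convex. If $X$ is moreover finite-dimensional and smooth, there are no other Chebyshev sets. This goes back to Bunt and Motzkin in the Euclidean case; see Refs. 4 and 5.

Efimov and Stechkin (Ref. 6) and Klee (Ref. 4) took up the question in infinite dimension. Klee proved that weakly closed Chebyshev sets are convex in uniformly convex, uniformly smooth spaces. Vlasov proved convexity when $X^*$ is strictly convex and the nearest point map is continuous (see Ref. 7). Asplund (Ref. 8) showed that a Hilbert space containing a nonconvex Chebyshev set contains one with nonempty bounded convex complement, called a *Klee cavern*. Johnson (Ref. 9, corrected in Ref. 10) constructed a nonconvex Chebyshev set in an incomplete inner product space. Very recently, Klee caverns were constructed in $\ell^2(N)$ and $\ell^2(R\times R)$, so that every infinite-dimensional Hilbert space contains a nonconvex Chebyshev set (Ref. 11).

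The Chebyshev property depends on the exact norm. A Hilbert space example can be lifted to a reflexive strictly convex space having that Hilbert space as an isometric quotient. This does not cover $\ell^p$ for $p\ne2$, nor a general strictly convex renorming of $\ell^2$. To our knowledge, it has remained open whether *some* infinite-dimensional Banach space has exactly the nonempty closed convex sets as its Chebyshev sets. The question is recorded, for instance, in Ref. 12. We answer it by proving the following.

(A) Every infinite-dimensional, reflexive, strictly convex space contains a nonconvex Chebyshev set with convex complement.

(B) If such a space is separable, it contains Klee caverns whose complements are arbitrarily close to the unit ball and whose nearest point maps are continuous outside a compact set.

(C) The Chebyshev sets of a Banach space are exactly its nonempty closed convex sets if and only if the space is finite-dimensional, strictly convex and smooth.

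Our approach is to write $g$ as the optimal value of a convex program over a dual ball. We need every optimal set of that program to reach the unit sphere, without containing a whole chord through the interior of the ball. These two requirements are met by alternating two operations. The first makes the objective affine along chords. The second uses cuts to detach one end of each chord. The general plan of bringing in fresh coordinates, while preserving what has already been achieved, is due to Johnson (Ref. 9). No result of Refs. 9–11 is used.

Section 2 fixes the assumptions, and Section 3 gives the dual reformulation. Section 4 describes the objects on which the two operations act. The operations are developed in Sections 5 and 6. In Section 7 we iterate them and prove (A)–(C).

## 2. Basic Assumptions

Except in Theorem 7.2, we assume that:

(i) $X$ is reflexive and strictly convex;

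(ii) $X$ is infinite-dimensional.

The dual norm is also denoted by $|\cdot|$. By (i), each functional of norm one takes the value 1 at exactly one unit vector.

Fix a closed, separable, infinite-dimensional subspace $Y$ of $X^*$. If $X$ is separable, then so is $X^*$, and we take $Y=X^*$. Put

$$B=\{u\in Y:|u|\le1\},\qquad S=\{u\in Y:|u|=1\}.$$

Our estimates will be made in an auxiliary, weaker norm.

**Lemma 2.1.** The space $Y$ is a dense linear subspace of a separable Hilbert space $E$, with inner product $(\cdot\mid\cdot)$ and norm $\|\cdot\|$, such that:

(a) $B$ is compact in $E$, and $E$ induces on $B$ the weak topology of $Y$;

(b) $E$ has an orthonormal basis $e_1,e_2,\dots$ contained in $Y$;

(c) if $Y=X^*$, the formula $\langle u,J\xi\rangle=(\xi\mid u)$, $u\in Y$, defines a bounded operator $J:E\to X$ with dense range.

**Proof.** Choose a sequence $x_n$ in the unit ball of $X$ that separates the points of $Y$. Let $E$ be the completion of $Y$ for

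$$(u\mid v)=\sum_{n\ge1}2^{-n}\langle u,x_n\rangle\langle v,x_n\rangle .$$

The series converges uniformly on bounded subsets of $Y$. Hence the inclusion into $E$ is continuous on the weakly compact set $B$, which gives (a). Orthonormalizing a dense sequence of $Y$ gives (b). In (c), $J$ exists and is bounded because $\|u\|\le|u|$ and $X$ is reflexive. A functional $u$ vanishing on its range satisfies $(u\mid u)=0$, so the range is dense. □

From now on, topological terms applied to subsets of $E$, including $B$, refer to $\|\cdot\|$. Gradients and conjugates are taken in $E$. A function is *strongly convex with modulus* $\kappa>0$ if it remains convex after subtraction of $\kappa\|\cdot\|^2/2$.

We use the subdifferential rules for sums and finite maxima, and two standard facts (Ref. 13). Let $\Phi$ be a proper, lower semicontinuous, convex function on $E$. Then $\Phi$ is finite and differentiable with $L$-Lipschitz gradient if and only if $\Phi^*$ is strongly convex with modulus $1/L$. Also, $\Phi$ is finite and $L$-Lipschitz if and only if the domain of $\Phi^*$ lies in the closed ball of radius $L$ about 0.

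## 3. Duality between Nearest Points and Convex Programs on the Ball

Given a continuous convex function $\Phi:B\to R$ and a point $w\in X$, consider

$$(\mathrm Q_w)\qquad \text{maximize } \langle u,w\rangle-\Phi(u),\qquad\text{s.t. } u\in B .$$

The optimal set $M(w)$ is nonempty, compact and convex. As the constraint function in $\mathrm P_w$ we take

$$g(x)=\max\{\langle u,x\rangle-\Phi(u):u\in B\}. \tag{1}$$

It is convex and 1-Lipschitz on $X$.

**Definition 3.1.** The function $\Phi$ is *selective* if $M(w)\cap S$ is nonempty and convex for every $w\in X$.

In other words, adding the reverse convex constraint $|u|\ge1$ to $\mathrm Q_w$ preserves the optimal value, its attainment, and the convexity of the optimal set.

**Proposition 3.1.** If $\Phi$ is selective, then $\mathrm P_w$ has exactly one solution for every $w$. For $w\in G$, this solution is $w-g(w)z$, where $z$ is the only unit vector satisfying

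$$\langle u,z\rangle=1\quad\text{for some }u\in M(w). \tag{2}$$

**Proof.** If $w\notin G$, the only solution is $w$. Let $w\in G$ and $d=-g(w)>0$. Since $g$ is 1-Lipschitz, every feasible point is at distance at least $d$ from $w$.

If a unit vector $z$ satisfies (2), then $g(w+dz)\ge g(w)+d=0$. Conversely, suppose that $|z|=1$ and $g(w+dz)\ge0$. For $u\in M(w+dz)$ we have

$$0\le[\langle u,w\rangle-\Phi(u)]+d\langle u,z\rangle\le g(w)+d=0 .$$

Hence $u\in M(w)$ and $\langle u,z\rangle=1$. Thus the feasible points at distance $d$ correspond to the unit vectors satisfying (2).

Such a vector exists, because $M(w)$ meets $S$. Suppose that $z_1,z_2$ satisfy (2), with functionals $u_1,u_2$. Both functionals belong to $M(w)\cap S$, so their midpoint has norm one and takes the value 1 at some unit vector $z$. Then $\langle u_1,z\rangle=\langle u_2,z\rangle=1$, and strict convexity gives $z_1=z=z_2$. □

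It remains to construct selective functions.

## 4. Partial Solutions: Cells and Admissible Pairs

Let $\mathcal F$ be the class of differentiable convex functions $\Phi:E\to R$ whose gradient is bounded and Lipschitz. Let $L(\Phi)$ be the larger of $\sup\|\nabla\Phi\|$ and the Lipschitz constant of $\nabla\Phi$. The *cell* of a point $u\in E$ is

$$\Gamma_\Phi(u)=\{v:\nabla\Phi(v)=\nabla\Phi(u)\}=\{v:\Phi(v)=\Phi(u)+(\nabla\Phi(u)\mid v-u)\}. \tag{3}$$

Equivalently, $\Gamma_\Phi(u)=\partial\Phi^*(\nabla\Phi(u))$. The cells are closed and convex, they partition $E$, and $\Phi$ is affine on each of them.

**Definition 4.1.** Let $\Phi\in\mathcal F$, and let $C$ be a nonempty compact subset of $B$, not necessarily convex. The pair $(\Phi,C)$ is *admissible* if:

(a) $\Phi$ is strongly convex on some ball about each point of $E\setminus C$;

(b) $\Gamma_\Phi(u)\cap S$ is nonempty and convex for each $u\in C$.

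Two functions of $\mathcal F$ are said to *agree on* $C$ if they have the same value, gradient and cell at every point of $C$.

**Lemma 4.1.** If $\Phi\in\mathcal F$ is strongly convex with modulus $\kappa$ on the closed ball of radius $\rho$ about $u$, then

$$\kappa\min\{\rho,\|v-u\|\}\le\|\nabla\Phi(v)-\nabla\Phi(u)\|,\qquad v\in E. \tag{4}$$

In particular, under condition (a) of Definition 4.1, the cell of a point outside $C$ is a singleton, and the cell of a point of $C$ lies in $C$.

**Proof.** The derivative of $\Phi$ with respect to arc length along $[u,v]$ is nondecreasing. On the initial part of length $\min\{\rho,\|v-u\|\}$, it increases by at least the left side of (4). This proves (4). The assertion on singletons follows, and the last assertion holds because the cells form a partition. □

## 5. Flattening along Chords

The first operation adds a small kink to $\Phi^*$. The kink is supplied by a function whose values can be made arbitrarily small while its gradient keeps a fixed lower bound. This is where assumption (ii) is essential.

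**Lemma 5.1.** Let $K_0\subset K$ be nonempty compact subsets of $E$, and let $0<\eta\le1$. There are at most countably many compact sets $K_1,K_2,\dots$ with union $K\setminus K_0$, and numbers $\delta_i>0$, with the following property. For every choice of numbers $\epsilon_i>0$, there is a differentiable function $\sigma:E\to R$ such that:

(a) $|\sigma|\le\eta$, and $\nabla\sigma$ is $\eta$-Lipschitz;

(b) $\sigma$ and $\nabla\sigma$ vanish on $K_0$, and $\nabla\sigma(\xi)\in Y$ for every $\xi\in E$;

(c) $|\sigma|\le\epsilon_i$ and $\|\nabla\sigma\|\ge\delta_i$ on $K_i$, for every $i\ge1$.

**Proof.** Let $d(\xi)$ be the distance from $\xi$ to $K_0$. For each integer $m$, cover the compact set

$$\{\xi\in K:2^{-m-1}\le d(\xi)\le2^{-m}\}$$

by finitely many balls, each having a center $\zeta$ in that set and radius $d(\zeta)/8$. List all the centers as $\zeta_1,\zeta_2,\dots$, and put $d_j=d(\zeta_j)$. If the list is infinite, then $d_j\to0$. The sets

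$$K_j=\{\xi\in K:\|\xi-\zeta_j\|\le d_j/8\}$$

have union $K\setminus K_0$.

Let $\Pi_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. By compactness, there is $N_j\ge j$ such that $\|\xi-\Pi_{N_j}\xi\|\le d_j/4$ on $K$. Define closed cylinders

$$Z_j=\{\xi\in E:\|\Pi_{N_j}(\xi-\zeta_j)\|\le d_j/4\}\supset K_j .$$

For $\xi\in K_0$ we have $\|\Pi_{N_j}(\xi-\zeta_j)\|\ge d_j/2$, so $Z_j\cap K_0=\varnothing$.

The cylinders form a locally finite family in $E\setminus K_0$. Indeed, suppose that $\xi^k\in Z_{j_k}$, $j_k\to\infty$ and $\xi^k\to\xi$. Along a subsequence, $\zeta_{j_k}$ converges to some $\zeta\in K_0$. For each fixed $N$ we have $\Pi_N(\xi^k-\zeta_{j_k})\to0$. Hence $\xi=\zeta\in K_0$.

Choose a smooth function $\chi_j:E\to[0,1]$ of the first $N_j$ coordinates, equal to 1 on $K_j$ and to 0 outside $Z_j$. There is a constant $b_j\ge1$, independent of $n$, which bounds $\|\nabla\chi_j\|$ and the norms of the first two derivatives of $\chi_j(\xi)\sin(\xi\mid e_n)$. Set

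$$c_j=\eta2^{-j}/b_j,\qquad \delta_j=c_j/4 .$$

Now let the $\epsilon_i$ be given. We may assume $\epsilon_i\le c_i/4$. By local finiteness, each compact set $K\cap Z_j$ meets only finitely many $K_i$. Moreover, $(\xi\mid e_n)\to0$ uniformly on $K$. We can therefore choose $n_1<n_2<\cdots$ so that

$$|(\xi\mid e_{n_j})|\le\epsilon_i\qquad\text{whenever }\xi\in K_i\cap Z_j. \tag{5}$$

Define

$$\sigma(\xi)=\sum_j c_j\chi_j(\xi)\sin(\xi\mid e_{n_j}).$$

The series converges uniformly together with its first two derivatives, and (a) holds. Every term vanishes near $K_0$. At a point outside $K_0$, only finitely many terms contribute, so $\nabla\sigma$ is a finite combination of the $e_n$. This proves (b).

Let $\xi\in K_i$. By (5), $|\sigma(\xi)|\le\epsilon_i$. Furthermore,

$$\nabla\sigma(\xi)=\sum_jc_j\chi_j(\xi)\cos(\xi\mid e_{n_j})\,e_{n_j}+\sum_jc_j\sin(\xi\mid e_{n_j})\,\nabla\chi_j(\xi).$$

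The first sum has orthogonal terms, so its norm is at least $c_i\cos1\ge c_i/2$. By (5), the second has norm at most $\epsilon_i\le c_i/4$. This proves (c). □

**Proposition 5.1.** Let $(\Phi,C)$ be admissible, $L>L(\Phi)$ and $\epsilon>0$. There is $\Psi\in\mathcal F$ which agrees with $\Phi$ on $C$ and satisfies $L(\Psi)<L$ and $|\Psi-\Phi|\le\epsilon$. Moreover, there are continuous maps $a,b:B\setminus C\to E$, depending on $u$ only through its $\Psi$-cell, such that

$$\Gamma_\Psi(u)=[a(u),b(u)],\qquad a(u),b(u)\notin B,\qquad b(u)-a(u)\in Y. \tag{6}$$

**Proof.** Write $L_0=L(\Phi)$, and choose $0<\eta<\min\{1,\epsilon,1/L_0-1/L\}$. Take $K_i,\delta_i$ from Lemma 5.1, applied to

$$K=\nabla\Phi(B),\qquad K_0=\nabla\Phi(C).$$

By Lemma 4.1, $\nabla\Phi(u)\in K_0$ if and only if $u\in C$. Hence the compact sets

$$B_i=\{u\in B:\nabla\Phi(u)\in K_i\},\qquad i\ge1,$$

have union $B\setminus C$. By compactness, there are $\kappa_i,\rho_i>0$ such that $\Phi$ is strongly convex with modulus $\kappa_i$ on the closed ball of radius $\rho_i$ about every point of $B_i$. Choose $s_i>0$ with

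$$s_i<\kappa_i\rho_i,\qquad s_i+s_i/\kappa_i<\delta_i. \tag{7}$$

Let $\sigma$ be the function of Lemma 5.1 for $\epsilon_i=s_i^2/(2L_0)$, and put

$$H=\Phi^*+|\sigma|,\qquad \Psi=H^* .$$

Both functions $\pm\sigma+\eta\|\cdot\|^2/2$ are convex, and so is their maximum. Thus $H$ is proper, lower semicontinuous and strongly convex with modulus $1/L_0-\eta>1/L$. It has the same domain as $\Phi^*$. Consequently,

$$\Psi\in\mathcal F,\qquad L(\Psi)<L,\qquad \Psi^*=H,\qquad |\Psi-\Phi|\le\eta .$$

The sum and maximum rules, applied to $H+\eta\|\cdot\|^2/2$, give

$$\partial H(\xi)=\partial\Phi^*(\xi)+\{\theta\nabla\sigma(\xi):|\theta|\le1,\ \theta\sigma(\xi)=|\sigma(\xi)|\}. \tag{8}$$

On $K_0$ we have $H=\Phi^*$ and $\partial H=\partial\Phi^*$. Therefore $\Psi$ agrees with $\Phi$ on $C$, and $\nabla\Psi(u)\in K_0$ only if $u\in C$.

Now let $u\in B_i$, and put $\zeta=\nabla\Phi(u)\in K_i$ and $\xi=\nabla\Psi(u)$. The point $\zeta$ minimizes $\Phi^*-(u\mid\cdot)$, while $\xi$ minimizes $H-(u\mid\cdot)$. Hence

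$$\frac{\|\xi-\zeta\|^2}{2L_0}\le\Phi^*(\xi)-\Phi^*(\zeta)-(u\mid\xi-\zeta)\le|\sigma(\zeta)|\le\epsilon_i ,$$

so that $\|\xi-\zeta\|\le s_i$.

Since $u\in\partial H(\xi)$, we can write $u=v+\theta\nabla\sigma(\xi)$, with $v\in\partial\Phi^*(\xi)$ and $\theta$ as in (8). Because $\xi\notin K_0$, we have $v\notin C$ and $\partial\Phi^*(\xi)=\{v\}$. By (4), (7) and Lemma 5.1,

$$\|\theta\nabla\sigma(\xi)\|=\|v-u\|\le s_i/\kappa_i<\delta_i-s_i\le\|\nabla\sigma(\xi)\| .$$

Thus $\nabla\sigma(\xi)\ne0$ and $|\theta|<1$, which forces $\sigma(\xi)=0$. By (8), the $\Psi$-cell of $u$ is the segment with endpoints

$$a(u)=v-\nabla\sigma(\xi),\qquad b(u)=v+\nabla\sigma(\xi),$$

and $u$ is not an endpoint.

This cell misses $C$, so the same argument applies to each of its points in $B$. Hence neither endpoint belongs to $B$. Their difference lies in $Y$ by Lemma 5.1(b). Finally, $a$ and $b$ depend only on $\xi$. They are continuous because $\xi$ is continuous in $u$ and, by (4) applied at $v$, the point $v$ is continuous in $\xi$. □

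## 6. Cutting Off the Rear Ends

Let $\Psi,a,b$ be as in Proposition 5.1. For $u\in B\setminus C$, call

$$I(u)=\Gamma_\Psi(u)\cap B$$

the *chord* of $u$. It misses $C$. By (6), it is the whole intersection of $B$ with a line contained in $Y$.

Either $I(u)\subset S$, or $I(u)$ meets $B\setminus S$. In the latter case, the chord is a nondegenerate segment which meets $S$ exactly in its two endpoints. We then call the endpoint nearer to $a(u)$ its *rear end*, and the other its *front end*.

To restore condition (b) of Definition 4.1, we remove the rear ends. The next lemma provides a cut for each of them.

**Lemma 6.1.** Let $0<r<1$, and let $p$ be a rear end. There is a function $\psi_p$ on $E$, which is a continuous affine function of the pair $(u,\Psi(u))$, such that:

(a) $\psi_p(p)<0$;

(b) $\psi_p\ge0$ on $C\cup rB$;

(c) if $u\in B$ and $\psi_p(u)<0$, then $\psi_p<0$ on $[a(u),u]$.

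**Proof.** Choose $p'\in I(p)$, $p'\ne p$, so close to $p$ that $[p,p']$ misses $rB$. Put

$$l(u)=(b(p)-a(p)\mid u-p'),\qquad \Delta(u)=\Psi(u)-\Psi(p)-(\nabla\Psi(p)\mid u-p).$$

Then $l(p)<0<l(b(p))$. The function $\Delta$ is nonnegative on $E$, and its zero set in $B$ is $I(p)$.

The set

$$V=\{u\in B\setminus(C\cup rB):l(b(u))>0\}$$

is relatively open in $B$ and contains $[p,p']$. As $\lambda\to+\infty$, the compact sets

$$\{u\in B:\lambda\Delta(u)+l(u)\le0\}$$

decrease to $[p,p']$. Hence one of them, with $\lambda>0$, is contained in $V$. For this $\lambda$, let $\psi_p=\lambda\Delta+l$. Then (a) and (b) hold.

If $u\in B$ and $\psi_p(u)<0$, then $u\in V$, so $\psi_p(b(u))\ge l(b(u))>0$. Since $\psi_p$ is affine on the cell $[a(u),b(u)]$, assertion (c) follows. □

We shall impose all the cuts at once through a smooth penalty. Its construction uses Mazur's representation of a convex set as an intersection of balls (Ref. 14).

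**Lemma 6.2.** Let $W$ be a nonempty compact convex subset of the Hilbert space $E\times R$. There is a differentiable convex function $\Lambda\ge0$ on $E\times R$ which vanishes on $W$ and is strongly convex near each point outside $W$. Its gradient has norm at most 1 and is 1-Lipschitz.

**Proof.** Let $y\notin W$, let $c$ be its nearest point in $W$, and put $d=\|y-c\|$ and $c_t=c-t(y-c)$. For large $t$ and all $y'\in W$,

$$\|y'-c_t\|^2\le(\operatorname{diam}W)^2+t^2d^2<(1+t)^2d^2=\|y-c_t\|^2 .$$

So some closed ball contains $W$ and misses $y$. By separability, $W$ is the intersection of a sequence of closed balls $W_j$.

Let $\omega(s)=\sqrt{1+s^2}-1$ and $\Lambda_j(y)=\omega(\operatorname{dist}(y,W_j))$. This function is convex and continuously differentiable. Its gradient has norm at most 1 and vanishes on $W_j$. Let $R_j$ be the radius of $W_j$. At distance $\rho>R_j$ from the center, the Hessian has radial eigenvalue $\omega''(\rho-R_j)$ and tangential eigenvalue $\omega'(\rho-R_j)/\rho$. Both lie in $(0,1]$. Hence $\Lambda=\sum_{j\ge1}2^{-j}\Lambda_j$ has the required properties. □

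**Proposition 6.1.** Let $(\Phi,C)$ be admissible, $L>L(\Phi)$, $\epsilon>0$ and $0<r<1$. There is an admissible pair $(\Phi',C')$ such that $\Phi'$ agrees with $\Phi$ on $C$, and

$$C\cup rB\subset C',\qquad L(\Phi')<L,\qquad |\Phi'-\Phi|\le\epsilon\ \text{ on }B .$$

**Proof.** Take $\Psi$ from Proposition 5.1, with $\epsilon/2$ in place of $\epsilon$. Define

$$C'=\{u\in B:\psi_p(u)\ge0\text{ for every rear end }p\}.$$

This set is compact, contains $C\cup rB$, and contains no rear end.

Write $\hat u=(u,\Psi(u))$, and let $W$ be the closed convex hull of $\{\hat u:u\in C'\}$. It is compact. Since $B$ is closed and convex and each $\psi_p$ is continuous and affine in $\hat u$, we have

$$\hat u\in W\iff u\in C',\qquad u\in E. \tag{9}$$

Take $\Lambda$ from Lemma 6.2. For $0<\tau<1$, put

$$\Theta(u,s)=s+\tau\Lambda(u,s),\qquad \Phi'(u)=\Theta(u,\Psi(u)).$$

The function $\Theta$ is convex and increasing in $s$. Thus, for $0\le t\le1$,

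$$\Phi'(tu+(1-t)v)\le\Theta(t\hat u+(1-t)\hat v)\le t\Phi'(u)+(1-t)\Phi'(v), \tag{10}$$

so $\Phi'$ is convex.

If $u_0\notin C'$, then by (9), $\Theta$ is strongly convex near $\hat u_0$, say with modulus $\kappa$. For $u,v$ near $u_0$, we may then subtract $\kappa t(1-t)\|u-v\|^2/2$ from the right side of (10). This proves condition (a) of Definition 4.1.

The function $u\mapsto\Lambda(\hat u)$ is bounded on $B$. Its gradient is bounded and Lipschitz on $E$, since the same is true of $\nabla\Lambda$ and $\nabla\Psi$. For small $\tau$, we therefore have $\Phi'\in\mathcal F$, $L(\Phi')<L$, and $|\Phi'-\Phi|\le\epsilon$ on $B$.

Both $\Lambda$ and $\nabla\Lambda$ vanish on $W$. Hence $\Phi'$ and $\Psi$ have the same values and gradients on $C'$. By Lemma 4.1, the $\Phi'$-cell of a point of $C'$ lies in $C'$. It follows that

$$\Gamma_{\Phi'}(u)=\Gamma_\Psi(u)\cap C',\qquad u\in C'. \tag{11}$$

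For $u\in C$, the right side is $\Gamma_\Phi(u)$. Thus $\Phi'$ agrees with $\Phi$ on $C$, and condition (b) of Definition 4.1 holds there.

Let $u\in C'\setminus C$. By (11), its cell is $I(u)\cap C'$. If $I(u)\subset S$, this cell is itself a nonempty convex subset of $S$. Otherwise, $I(u)$ has a rear end, which is not in $C'$, and a front end $q$. If $q\notin C'$, then $\psi_p(q)<0$ for some $p$. Since $u\in[a(q),q]$, Lemma 6.1(c) would give $\psi_p(u)<0$, a contradiction. Therefore $\Gamma_{\Phi'}(u)\cap S=\{q\}$, and condition (b) holds in this case too. □

## 7. Main Construction

We now iterate Proposition 6.1.

**Construction 7.1.** Take $\epsilon>0$ and a function $\Phi_0\in\mathcal F$ which is strongly convex near every point. Fix $L>L(\Phi_0)$, and let $C_0$ consist of one point of $S$. By Lemma 4.1, $(\Phi_0,C_0)$ is admissible.

*Iteration* $k=1,2,\dots$. Apply Proposition 6.1 to $(\Phi_{k-1},C_{k-1})$, with the bound $L$, the tolerance $2^{-k}\epsilon$, and $r=1-2^{-k}$. Denote the resulting pair by $(\Phi_k,C_k)$.

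The sets $C_k$ increase and cover $B\setminus S$. For $j\ge k$, the functions $\Phi_j$ and $\Phi_k$ agree on $C_k$.

**Lemma 7.1.** The functions $\Phi_k$ converge uniformly on $B$ to a continuous convex function $\Phi$, with $|\Phi-\Phi_0|\le\epsilon$. Their gradients converge pointwise on $B$ to a Lipschitz map $T:B\to E$. On $C_k$ we have $\Phi=\Phi_k$ and $T=\nabla\Phi_k$. Moreover,

$$0\le\Phi(v)-\Phi(u)-(Tu\mid v-u)\le L\|v-u\|^2/2,\qquad u,v\in B. \tag{12}$$

**Proof.** Uniform convergence follows from the choice of tolerances. The gradients are all $L$-Lipschitz, and they are eventually constant at each point of the dense subset $B\setminus S$. Hence they converge on $B$ to an $L$-Lipschitz map. The identities on $C_k$ follow from agreement. Finally, (12) is the limit of the corresponding inequalities for $\Phi_k$. □

**Proposition 7.1.** The limit function $\Phi$ is selective.

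**Proof.** Let $w\in X$. If $M(w)\subset S$, there is nothing to prove. Otherwise, choose $u\in M(w)$ with $|u|<1$. For each $y\in Y$, the points $u+ty$ belong to $B$ for small $|t|$. Optimality and (12) give

$$\langle y,w\rangle=(Tu\mid y),\qquad y\in Y. \tag{13}$$

Choose $k$ with $u\in C_k$. The cell $\Gamma=\Gamma_{\Phi_j}(u)$ is the same for all $j\ge k$, and it lies in $C_k$.

Let $v\in C_j$, $j\ge k$. By (13) and Lemma 7.1, $v$ belongs to $M(w)$ exactly when

$$\Phi_j(v)=\Phi_j(u)+(\nabla\Phi_j(u)\mid v-u).$$

By (3), this means that $v\in\Gamma$. Since the sets $C_j$ cover $B\setminus S$, we obtain

$$M(w)\setminus S\subset\Gamma\subset M(w).$$

For each $v\in M(w)$, the points $(1-t)u+tv$, $0\le t<1$, lie in $M(w)\setminus S$. As $\Gamma$ is closed, it follows that $M(w)=\Gamma$. By admissibility of $(\Phi_k,C_k)$, the set $\Gamma\cap S$ is nonempty and convex. □

Statements (A) and (B) of the Introduction are contained in the following theorem.

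**Theorem 7.1.** Let $X$ be an infinite-dimensional, reflexive, strictly convex real Banach space.

(a) There is a convex 1-Lipschitz function $g:X\to R$ such that $\{x:g(x)\ge0\}$ is nonconvex and $\mathrm P_w$ has exactly one solution $x(w)$ for every $w\in X$.

(b) Suppose also that $X$ is separable. Let $A\subset X$ be nonempty, compact and convex, and let $0<\epsilon<1$. Then $g$ can be chosen so that, in addition,

$$|g(x)-(\operatorname{dist}(x,A)-1)|\le\epsilon,\qquad x\in X, \tag{14}$$

and the map $w\mapsto x(w)$ is norm continuous at every point outside a norm compact set. In particular, $X\setminus G$ is a Klee cavern.

**Proof.** (a) Start Construction 7.1 from

$$\Phi_0(u)=1+t\sqrt{1+\|u\|^2},$$

with $t>0$ and the tolerance so small that $|\Phi-1|\le1/2$ on $B$. Define $g$ by (1). By Propositions 7.1 and 3.1, every $\mathrm P_w$ has exactly one solution.

Choose $u\in B$ and $x\in X$ with $\langle u,x\rangle=2$. Then $g(\pm x)\ge1/2$, whereas $g(0)\le-1/2$. Hence the feasible set is nonconvex.

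(b) Here $Y=X^*$. With $h_A(u)=\max_{x\in A}\langle u,x\rangle$, the separation theorem gives

$$\operatorname{dist}(x,A)=\max\{\langle u,x\rangle-h_A(u):u\in B\}. \tag{15}$$

By Lemma 2.1(c), there are $\xi_1,\dots,\xi_m\in E$ such that $\{J\xi_1,\dots,J\xi_m\}$ is within Hausdorff distance $\epsilon/4$ of $A$. The function

$$\Phi_0(u)=1+t\log\sum_{i=1}^m\exp\big((\xi_i\mid u)/t\big)+t\sqrt{1+\|u\|^2}$$

belongs to $\mathcal F$ and is strongly convex near every point. For small $t>0$, it differs from $1+h_A$ by at most $\epsilon/2$ on $B$.

Run Construction 7.1 with tolerance $\epsilon/2$, and define $g$ by (1). As before, every $\mathrm P_w$ has exactly one solution. Comparing (1) with (15) gives (14). Thus $G$ is nonempty and bounded, and its complement is nonconvex.

It remains to prove continuity. The set $\Sigma=J(T(B))$ is norm compact in $X$. Let $w\notin\Sigma$ and $u\in M(w)$. Optimality and (12) give

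$$\langle v-u,\,w-JTu\rangle\le0,\qquad v\in B.$$

Therefore $\langle u,w-JTu\rangle=|w-JTu|>0$. By Proposition 3.1,

$$x(w)=w+\max\{-g(w),0\}\,\frac{w-JTu}{|w-JTu|},\qquad u\in M(w). \tag{16}$$

Let $w_k\to w$ and $u_k\in M(w_k)$. Every subsequence of $(u_k)$ has a further subsequence converging in $B$. Its limit belongs to $M(w)$, by Lemma 2.1(a) and the continuity of $\Phi$ and $g$. Since $JT$ is continuous from $B$ to the norm topology of $X$, (16) shows that $x(w_k)\to x(w)$. □

Recall that a space is *smooth* if each unit vector has only one supporting functional of norm one. We now drop assumptions (i) and (ii) and prove statement (C).

**Theorem 7.2.** For a real Banach space $X$, the following are equivalent:

(a) the Chebyshev sets of $X$ are exactly its nonempty closed convex sets;

(b) $X$ is finite-dimensional, strictly convex and smooth.

**Proof.** Assume (b). Nonempty closed convex sets are Chebyshev, by compactness and strict convexity. The converse is the classical theorem that every Chebyshev set in a smooth finite-dimensional normed space is convex (see Refs. 4 and 5).

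Assume (a). For a functional $u$ of norm one, the points of the hyperplane $\{x:\langle u,x\rangle=1\}$ nearest to 0 are the unit vectors at which $u$ takes the value 1. So there is exactly one such vector for each $u$. Uniqueness implies that $X$ is strictly convex. Existence implies that $X$ is reflexive, by James's theorem (Ref. 3). Theorem 7.1(a) now forces $X$ to be finite-dimensional.

Smoothness follows from a classical example. Suppose that distinct functionals $u_1,u_2$ of norm one both take the value 1 at a unit vector $z$. They are linearly independent, so the union of the half-spaces $\{x:\langle u_i,x\rangle\ge0\}$ is nonconvex. For $w$ outside this union, the only nearest point in the $i$th half-space is $w-\langle u_i,w\rangle z$. If the two distances are equal, these two points coincide. The union is therefore Chebyshev, contrary to (a). □

**Corollary 7.1.** Let $X$ and $G$ be as in Theorem 7.1(b). Then $D\setminus G$ is a Chebyshev set for every closed convex set $D\supset G$. In particular, the boundary $\partial G$ is a bounded nonconvex Chebyshev set.

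**Proof.** Points of $D\setminus G$ are their own nearest points. If $w\in G$, its unique nearest point in $X\setminus G$ lies on $\partial G\subset D$. If $w\notin D$, its unique nearest point in $D$ lies on $\partial D$, hence outside the open set $G$. For the last assertion, take $D=\bar G$. □

**Remark 7.1.** The problems constructed here are stable in the sense of Ref. 1, Definition 4.1. Indeed, $\Phi+\beta$ is selective for every constant $\beta$. Under the constraint $g(x)\ge\beta$, the solution is therefore unique, and the optimal value $\max\{\beta-g(w),0\}$ is continuous in $\beta$.

**Remark 7.2.** If $X$ is smooth, the exceptional compact set in Theorem 7.1(b) cannot be empty. In that case $X^*$ is strictly convex, and Vlasov's theorem quoted in Section 1 would make the feasible set convex.

## 8. Conclusions

In every infinite-dimensional Banach space in which all nonempty closed convex sets are Chebyshev, a single reverse convex constraint can define a nonconvex Chebyshev set. Unique best approximation thus characterizes closed convex sets only in finite dimension. The construction needs no smoothness or uniform convexity of the given norm, because all curvature estimates are made in the auxiliary space $E$.

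Two questions are not settled here. For nonseparable $X$, we have not shown that the convex set $G$ can be taken bounded. Also, outside the class of reflexive strictly convex spaces, we have not determined when every Chebyshev set is convex. For recent work on the latter question in finite dimension, see Ref. 15.
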